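\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{One-cut unitary matrix models with polynomial confinement and a
logarithmic singularity:\\ method of entire functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of local universality for $U(N)$ invariant ensembles with weight $|\lambda|^{2\alpha}e^{-2v(\lambda)}$. Here $\alpha>-1/2$, $v$ is an even polynomial of fixed degree whose coefficients may depend on $N$, and Dyson's density is supported on one interval. A single argument covers the origin and the bulk, where the normalized density is assumed bounded below, and soft edges where it vanishes to a fixed order $m+1/2$ with coefficient bounded below. In each case the two-point kernel converges to the weighted reproducing kernel of an explicit space of entire functions that does not depend on $v$. The tools are Cauchy's formula and normal families. The Gaussian example identifies the limit as the Bessel kernel, the sine kernel and, for $m=0$, the Airy kernel. For $m\ge2$ the limit is universal, as Kanzieper and Freilikher predicted, but we show that their closed formula for it is incorrect.
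\end{abstract}

\section{Introduction and basic relations}

The local statistics of eigenvalues of a large random matrix retain very little of the potential that confines them. A standard setting for this phenomenon, met in the study of Dirac spectra and of mesoscopic transport, is the $U(N)$ invariant ensemble with joint eigenvalue density
\begin{equation}\label{model}
\frac1{\mathcal Z_N}\prod_{i=1}^N|\lambda_i|^{2\alpha}e^{-2v(\lambda_i)}
\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad
v(\lambda)=\sum_{k=1}^p\frac{d_k}{2k}\lambda^{2k}.
\end{equation}
We fix $\alpha>-1/2$ and $p$. The real coefficients $d_k$, with $d_p>0$, may depend on $N$. We assume throughout that Dyson's density $\nu_D$, the equilibrium density of mass $N$ in the field $v$, is supported on a single interval $[-D_N,D_N]$.

Following earlier work on the separate regimes \cite{BB,BZ,ADMN}, Kanzieper and Freilikher \cite{KF} treated the origin, bulk and soft-edge limits of (\ref{model}) together, by a formal analysis of an effective Schr\"odinger equation. They found the Bessel kernel, the sine kernel, and a family of edge kernels depending only on the multicritical index $m=0,2,4,\dots$, the first being the Airy kernel.

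Rigorous proofs have come by several routes. Pastur and Shcherbina \cite{PS} treated the bulk. Riemann--Hilbert analysis, with a separate local parametrix for each type of singular point, covers the bulk and the regular edge \cite{DKMVZ,DG}, the origin \cite{KV}, the edge with $m=2$ \cite{CV} and all even $m$ \cite{DDL}. Loop equations characterize the limiting processes in the bulk, at the origin and at a regular edge, through a uniqueness theorem for an infinite hierarchy \cite{BH,Ria}. Levin and Lubinsky used normal families of entire functions in the bulk \cite{LL1} and at a regular edge \cite{LL2}. Their method reduces universality to asymptotics of the kernel on the diagonal, which need a separate analysis such as \cite{Totik}. For power singularities of a fixed measure see \cite{Danka,ELW}.

Our aim is one elementary proof for all the limits considered in \cite{KF}, under the non-degeneracy conditions (O), (B), (E) listed in Section~2. We obtain the Bessel law for every $\alpha>-1/2$, the sine law, the Airy law, and a universal edge kernel for every even $m$. One assertion of \cite{KF} has to be corrected: the closed formula proposed there for $m\ge2$ is false (Section~\ref{edge}). The theorem of Section~2 describes the true kernel.

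The plan is to show that rescaled weighted polynomials have their limits in a certain space of entire functions, and that they approximate every element of that space. The first half follows the idea of Levin and Lubinsky. The two-sided scheme is closest to the work of Cronvall and Wennman \cite{CW} on normal matrices. The simplification here lies in the second half. The limiting space has a dilation symmetry, which makes rapidly decaying functions dense in it. In approximating such a function one can afford to lose any fixed power of $N$, so a crude interpolation suffices. No asymptotics of orthogonal polynomials, recurrence coefficients or the one-point function enter the convergence proof. The classical Gaussian case serves only to name the limits.

We now fix notation. Put $x=\lambda/D_N$ and
\[
\rho(x)=\frac{D_N}{N}\nu_D(D_Nx),\qquad
U(x)=\frac{v(D_Nx)}N+\text{const},\qquad
g(z)=\int_{-1}^1\log|z-t|\,\rho(t)\,dt .
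\]
We use the standard description of a one-interval equilibrium density \cite{ST,Deift}. With a suitable constant in $U$, the probability density $\rho$ is characterized by
\begin{equation}\label{EL}
g=U\ \text{ on }[-1,1],\qquad g\le U\ \text{ on }\R .
\end{equation}
If $\pi r(z)$ denotes the polynomial part of $U'(z)/\sqrt{z^2-1}$ at infinity, then
\begin{equation}\label{res}
\rho(x)=r(x)\sqrt{1-x^2},\qquad
U'(z)-\int_{-1}^1\frac{\rho(t)\,dt}{z-t}=\pi r(z)\sqrt{z^2-1}.
\end{equation}
The square root is cut along $[-1,1]$ and behaves like $z$ at infinity. Since $r$ has fixed degree and $\int_{-1}^1|r|\sqrt{1-x^2}\,dx=1$, its coefficients are bounded uniformly in $N$. Hence
\begin{equation}\label{gb}
\rho\le C,\qquad \bigl|g(z)-\log(1+|z|)\bigr|\le C\quad(z\in\C).
\end{equation}
Here and below $N$ is large, and $C$ denotes constants independent of $N$.

Let $\Pi_N$ be the space of polynomials of degree less than $N$, with the inner product
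\[
\langle A,B\rangle_N=\int_\R A\overline B\,|x|^{2\alpha}e^{-2NU}dx ,
\]
and let $P_0,\dots,P_{N-1}$ be the orthonormal polynomials. In the variable $x$, the correlation functions of (\ref{model}) are the determinants $\det[K_N(x_i,x_j)]$ of the two-point kernel \cite{Deift}
\begin{equation}\label{KN}
K_N(x,y)=|xy|^\alpha e^{-NU(x)-NU(y)}\sum_{j<N}P_j(x)P_j(y).
\end{equation}

\section{Limiting space of entire functions}

We magnify the spectrum about a point $x_0$ by writing
\[
z=x_0+s/\ell .
\]
The letters $z$ and $s$ are always related in this way. Fix $\kappa>0$, and assume that one of the following conditions holds for all large $N$.
\begin{itemize}
\item[(O)] \emph{Origin:} $x_0=0$ and $\rho(0)\ge\kappa$.
\item[(B)] \emph{Bulk:} $|x_0|\ge\kappa$ and $\rho(x_0)\ge\kappa$. The point $x_0$ may depend on $N$.
\item[(E)] \emph{Soft edge:} $x_0=1$ and $\rho(x)=(1-x^2)^{m+1/2}\cR(x)$, where $m\ge0$ is a fixed even integer and $\cR$ is a polynomial with $\cR(1)\ge\kappa$.
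\end{itemize}
To each case we attach the following data, with the principal branch of $s^\nu$:
\[
\begin{array}{c|cccc}
 & \nu & \ell & a & \gamma(s)\\ \hline
\text{(O)} & 1 & N\rho(0) & \alpha & \pi|\im s|\\
\text{(B)} & 1 & N\rho(x_0) & 0 & \pi|\im s|\\
\text{(E)} & m+\frac32 & 2\bigl(\pi N\cR(1)/2\bigr)^{1/\nu} & 0 & -\re s^\nu/\nu
\end{array}
\]
These are the scalings of \cite{KF}, and $\ell$ is always of order $N^{1/\nu}$.

If the $d_k$ do not depend on $N$, the assumptions are automatic for large $N$. Indeed, choose $D_N$ so that $\int_{-1}^1xU'(x)(1-x^2)^{-1/2}dx=\pi$, which gives mass one in (\ref{res}). Then $D_N\to\infty$ and $U'$ tends to a positive multiple of $x^{2p-1}$. The coefficients of $1,x^2,\dots,x^{2p-2}$ in $r$ therefore have positive limits, and (\ref{res}) implies (\ref{EL}). So the support is one interval, (O) holds, (B) holds at each fixed $x_0$ with $0<|x_0|<1$, and (E) holds with $m=0$.

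The function $\gamma$ is the local form of $g-U$. By (\ref{EL}) and (\ref{res}),
\[
g(z)-\re U(z)=-\re\int_{x_0}^z\pi r(w)\sqrt{w^2-1}\,dw .
\]
In cases (O) and (B) the integrand is $\pm i\pi\rho(x_0)+O(|w-x_0|)$ for $\pm\im w>0$. In case (E) it is $\pi\cR(1)(2(w-1))^{\nu-1}(1+O(|w-1|))$. Thus $N(g-\re U)=\gamma(s)+O(|s|^{\nu+1}/\ell)$ near $x_0$. With $\epsilon=1/(\nu^2+\nu)$ we get
\begin{equation}\label{local}
N\bigl(g(z)-\re U(z)\bigr)=\gamma(s)+O(1),\qquad |s|\le3N^\epsilon .
\end{equation}
Note also that
\begin{equation}\label{hom}
\gamma\le0\ \text{ on }\R,\qquad \gamma(\tau s)=\tau^\nu\gamma(s)\quad(\tau>0).
\end{equation}

Let $\cH$ be the space of entire functions $F$ such that
\begin{equation}\label{H}
\|F\|^2=\int_\R|F(t)|^2|t|^{2a}dt<\infty,\qquad
|F(s)|\le C_F(1+|s|)^{C_F}e^{\gamma(s)}\quad(s\in\C)
\end{equation}
for some constant $C_F$. We write $\langle\cdot,\cdot\rangle$ for its inner product. Let $\cH_M$ be the set of entire functions with $|F(s)|\le C_F(1+|s|)^{-M}e^{\gamma(s)}$. By (\ref{hom}), $\cH_M\subset\cH$ when $M>a+1/2$.

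To pass from polynomials to $\cH$, define, for $|s|\le3N^\epsilon$,
\[
(Tf)(s)=\ell^{-1/2}\omega(z)e^{-NU(z)}f(z),\qquad
\omega(z)=\begin{cases}\ell^{-\alpha}&\text{in case (O)},\\
(z\sgn x_0)^\alpha&\text{in cases (B), (E)}.\end{cases}
\]
The factor $\omega$ is analytic there, $N^{-C}\le|\omega|\le N^C$, and $|\omega(z)||s|^a=|z|^\alpha$. Hence, on corresponding real intervals, $T$ carries $\langle\cdot,\cdot\rangle_N$ exactly into $\langle\cdot,\cdot\rangle$.

We first show that limits of polynomials lie in $\cH$. Put
\[
\Lambda(s)=(1+|s|)^2/|\im s| ,
\]
which is at least as large as each of $4$, $1+|s|$ and $1/|\im s|$.

\begin{lemma}\label{montel}
Let $F_N$ be analytic on $|s|\le N^\epsilon$, with $|F_N|\le C\Lambda^Ce^\gamma$ off the real axis. Then $|F_N(s)|\le C'(1+|s|)^{C'}e^{\gamma(s)}$ for $|s|\le N^\epsilon-1$. Every subsequence has a further subsequence that converges locally uniformly to an entire function obeying this bound.
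\end{lemma}

\begin{proof}
Bound $\log|F_N(s)|$ by its mean over the circle $|w-s|=\delta$, where $\delta=(1+|s|)^{-\nu}$. On this circle $\gamma(w)=\gamma(s)+O(1)$. The mean of $\log|\im w|$ is at least $\log(\delta/2)$, by Jensen's formula and the identity $|y+\delta\cos\theta|=|\frac\delta2+ye^{i\theta}+\frac\delta2e^{2i\theta}|$. This gives the bound. The rest is Montel's theorem.
\end{proof}

\begin{lemma}\label{upper}
If $A_N\in\Pi_N$ and $\|A_N\|_N\le1$, then Lemma~\ref{montel} applies to $TA_N$, with constants independent of the choice of $A_N$. Every subsequential limit belongs to $\cH$.
\end{lemma}

\begin{proof}
The function
\[
u(z)=A_N(z)\Bigl(\frac z{z+\sqrt{z^2-1}}\Bigr)^{\alpha}
\exp\Bigl(-N\int_{-1}^1\log(z-t)\rho(t)\,dt\Bigr)
\]
is single-valued and analytic off $[-1,1]$, and is $O(1/z)$ at infinity. It is bounded away from the origin and is $O(|z|^\alpha)$ near it. By (\ref{EL}), both of its boundary values on the cut have modulus $|A_N||x|^\alpha e^{-NU}$. Cauchy's formula, with the contour shrunk onto the cut, and the Cauchy--Schwarz inequality give
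\[
|u(z)|\le\frac1\pi\int_{-1}^1\frac{|A_N(x)||x|^\alpha e^{-NU(x)}}{|x-z|}\,dx
\le|\im z|^{-1/2}.
\]
By (\ref{local}) this yields $|TA_N(s)||s|^a\le C|\im s|^{-1/2}e^{\gamma(s)}$ for $|s|\le N^\epsilon$, so Lemma~\ref{montel} applies. Any limit has norm at most $1$ by Fatou's lemma.
\end{proof}

For the converse we use the familiar discretization of an equilibrium measure at its quantiles (see \cite{ST,Totik}), in a very rough form. Fix an integer $q>\alpha+1/2$, put $n=N-q$, and let
\[
Q(z)=\prod_{j=1}^n(z-t_j),\qquad\text{where}\quad n\int_{t_j}^1\rho=j-\tfrac12 .
\]
The function $\sigma(t)=\#\{j:t_j>t\}-n\int_t^\infty\rho$ vanishes outside $[-1,1]$, and $|\sigma|\le1/2$. Integration by parts gives
\begin{equation}\label{saw}
\log|Q(z)|-ng(z)=\re\int_{-1}^1\frac{\sigma(t)}{t-z}\,dt\qquad(z\notin\R).
\end{equation}

\begin{lemma}\label{Q}
We have $|Q|\le N^Ce^{ng}$ on $\C$, and $|Q|\ge N^{-C}e^{ng}$ at all points whose distance from the zeros of $Q$ is at least $N^{-2}$.
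\end{lemma}

\begin{proof}
If $|\im z|\ge N^{-3}$, the right side of (\ref{saw}) is $O(\log N)$. Otherwise compare $z$ with $z'=\re z+iN^{-3}$. The derivative of $g$ in the imaginary direction is at most $\pi\max\rho$ in modulus, so $ng(z')=ng(z)+O(1)$. As the zeros are real, $|Q(z)|\le|Q(z')|$. If every $|z-t_j|\ge N^{-2}$, then also $|Q(z')|\le(1+1/N)^n|Q(z)|\le e|Q(z)|$.
\end{proof}

The polynomial $Q$ is used twice. First, it supplies rapidly decaying functions.

\begin{lemma}\label{decay}
For every $M$ and every $\xi\in\R$ there is $E\in\cH_M$ with $E(\xi)=1$.
\end{lemma}

\begin{proof}
Let $E_N(s)=c_NQ(z)e^{-NU(z)}$, with $c_N$ chosen so that $E_N(i)=1$. By (\ref{gb}), (\ref{local}) and (\ref{saw}), for non-real $s$ with $|s|\le N^\epsilon$,
\[
\log|E_N(s)|-\gamma(s)\le C+\frac12\int_\R\Bigl|\frac1{t-s}-\frac1{t-i}\Bigr|\,dt
\le C\log\Lambda(s).
\]
For the last step, estimate the two fractions separately on $|t|\le2(1+|s|)$, and bound their difference by $C(1+|s|)/t^2$ elsewhere. By Lemma~\ref{montel} a subsequence converges to an entire function $E_\infty$ with $E_\infty(i)=1$ and $|E_\infty|\le C(1+|s|)^Ce^\gamma$.

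The number of zeros of $E_N$ in $[-R,R]$ is at least $n\int_{|x-x_0|\le R/\ell}\rho\,dx-1$. This tends to $2R-1$ in cases (O) and (B), and to $R^\nu/(\pi\nu)-1$ in case (E). By Hurwitz's theorem $E_\infty$ has infinitely many zeros. Dividing out one zero lowers the exponent in its growth bound by one. Divide out sufficiently many, including any at $\xi$, and normalize.
\end{proof}

Second, interpolation at the zeros of $Q$ turns a rapidly decaying function into a polynomial.

\begin{lemma}\label{lower}
There is $M>a+1/2$ with the following property. For each $F\in\cH_M$ there are polynomials $A_N\in\Pi_N$ and discs $\Delta=\{|z-x_0|<b\}$, with $N^\epsilon\le\ell b\le2N^\epsilon$, such that
\[
\|A_N-1_\Delta T^{-1}F\|_N\to0,\qquad TA_N\to F\ \text{ pointwise}.
\]
\end{lemma}

\begin{proof}
In this proof $C$ is independent of $M$ and $F$, and $N$ is large in terms of both. Choose $b$ in the stated range at distance at least $2N^{-2}$ from all the numbers $|t_j-x_0|$. This is possible because the excluded set has length at most $4/N<N^\epsilon/\ell$.

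Let $f=T^{-1}F$. On the annulus $\Omega=\{z:\bigl||z-x_0|-b\bigr|\le N^{-2}\}$ we have $N^\epsilon/2\le|s|\le3N^\epsilon$. So (\ref{gb}), (\ref{local}) and Lemma~\ref{Q} give
\[
|f/Q|\le N^{C-\epsilon M}\quad\text{on }\Omega .
\]
Define a polynomial of degree less than $n$ by Hermite's interpolation formula,
\[
A_N(z)=\frac1{2\pi i}\oint_{\partial\Delta}\frac{Q(w)-Q(z)}{w-z}\,\frac{f(w)}{Q(w)}\,dw .
\]
For $z\notin\partial\Delta$, Cauchy's formula gives
\[
A_N(z)-1_\Delta(z)f(z)=-\frac{Q(z)}{2\pi i}\oint_{\partial\Delta}\frac{f(w)}{Q(w)}\,\frac{dw}{w-z}.
\]
Move the contour to the outer boundary of $\Omega$ if $z\in\Delta$, and to the inner boundary otherwise. Then $|w-z|\ge N^{-2}$, and Lemma~\ref{Q} yields
\begin{equation}\label{err}
|A_N(z)-1_\Delta(z)f(z)|\le N^{C-\epsilon M}e^{ng(z)} .
\end{equation}
On the real axis $e^{ng-NU}\le e^{-qg}\le C(1+|x|)^{-q}$, by (\ref{EL}) and (\ref{gb}). This bound is square integrable against $|x|^{2\alpha}dx$, so $\|A_N-1_\Delta f\|_N\le N^{C-\epsilon M}$. For fixed $s$, (\ref{err}) and (\ref{local}) also give $|TA_N(s)-F(s)|\le N^{C-\epsilon M}e^{\gamma(s)}$. Any sufficiently large $M$ will do.
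\end{proof}

We can now state and prove the main result.

\begin{theorem}
Consider the ensemble (\ref{model}) with Dyson's density supported on one interval, in one of the cases {\rm(O), (B), (E)}. For each $\xi\in\R$ there is a unique $L(\cdot,\xi)\in\cH$ such that
\begin{equation}\label{rep}
\langle F,L(\cdot,\xi)\rangle=F(\xi)\qquad\text{for all }F\in\cH .
\end{equation}
It satisfies $L(\xi,\xi)>0$, and, uniformly for bounded real $s$ and $t$,
\begin{equation}\label{main}
\frac1\ell K_N\Bigl(x_0+\frac s\ell,\,x_0+\frac t\ell\Bigr)
=|st|^a\bigl(L(s,t)+o(1)\bigr).
\end{equation}
(If $a<0$, we take $st\ne0$.)
\end{theorem}

\begin{proof}
Put $h_N=\sum_{j<N}TP_j(\xi)\,P_j$, so that $\langle A,h_N\rangle_N=TA(\xi)$ for all $A\in\Pi_N$. By Lemma~\ref{upper} these functionals, and hence the norms $\|h_N\|_N$, are bounded. By the same lemma, every subsequence has a further subsequence along which $Th_N$ converges locally uniformly to some $h\in\cH$. We show that $h$ satisfies (\ref{rep}).

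First let $F\in\cH_M$, with $M$, $A_N$ and $b$ as in Lemma~\ref{lower}. Then
\[
F(\xi)=\lim TA_N(\xi)=\lim\langle A_N,h_N\rangle_N
=\lim\int_{-\ell b}^{\ell b}F\,\overline{Th_N}\,|t|^{2a}dt=\langle F,h\rangle .
\]
The last step holds because the functions $1_{(-\ell b,\ell b)}Th_N$ are bounded in $L^2(|t|^{2a}dt)$ and converge locally uniformly, hence weakly, to $h$.

Now let $F\in\cH$ be arbitrary. By Lemma~\ref{decay} choose $E\in\cH_{M+C_F}$ with $E(0)=1$, and put
\begin{equation}\label{dil}
F_\tau(s)=F(\tau s)\,E\bigl((1-\tau^\nu)^{1/\nu}s\bigr),\qquad0<\tau<1 .
\end{equation}
This adapts the classical device of dilating a band-limited function and multiplying it by a power of $\sin(\delta s)/(\delta s)$. By (\ref{hom}) the exponents in the bounds for the two factors add up to $\gamma(s)$. So $F_\tau\in\cH_M$, and $\langle F_\tau,h\rangle=F_\tau(\xi)$. As $\tau\to1$, the first factor tends to $F$ in $L^2(|t|^{2a}dt)$, and the second tends to $1$ pointwise and boundedly on $\R$. Therefore $\langle F,h\rangle=F(\xi)$.

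Two elements of $\cH$ with this property are equal, since their difference is orthogonal to itself. So the whole sequence $Th_N$ converges to $L(\cdot,\xi):=h$. By Lemma~\ref{decay} some element of $\cH$ is nonzero at $\xi$. Hence $h\neq0$ and $L(\xi,\xi)=\|h\|^2>0$.

Finally, the left side of (\ref{main}) equals $|st|^aL_N(s,t)$, where $L_N(s,t)=\sum_{j<N}TP_j(s)TP_j(t)$. We have shown that $L_N\to L$ pointwise on $\R^2$. The $L_N$ are analytic, and they are locally uniformly bounded on $\C^2$ by Lemma~\ref{upper} and the Cauchy--Schwarz inequality. By Vitali's theorem the convergence is locally uniform, and $L$ extends to an entire function.
\end{proof}

The space $\cH$ is defined by $a$ and $\gamma$ alone. Thus \emph{the limiting kernel, and with it every limiting correlation function, depends only on $\alpha$ in case {\rm(O)}, on no parameter in case {\rm(B)}, and only on $m$ in case {\rm(E)}.}

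\section{Local eigenvalue correlations}

By the theorem, each limit can be evaluated on a single example. We use $v(\lambda)=\lambda^2/2$, for which $D_N=\sqrt{2N}$ and $\rho(x)=\frac2\pi\sqrt{1-x^2}$. We write $K(s,t)=|st|^aL(s,t)$ for the limit in (\ref{main}).

\subsection{Origin scaling limit and the Bessel kernel}

\begin{corollary}
In case {\rm(O)}, for every $\alpha>-1/2$ and all $s,t>0$,
\begin{equation}\label{bessel}
K(s,t)=\frac\pi2\sqrt{st}\;
\frac{J_{\alpha+\frac12}(\pi s)J_{\alpha-\frac12}(\pi t)
-J_{\alpha-\frac12}(\pi s)J_{\alpha+\frac12}(\pi t)}{s-t}.
\end{equation}
For other signs of $s$ and $t$, $L$ is the entire extension of $(st)^{-\alpha}$ times the right side.
\end{corollary}

\begin{proof}
For $\lambda>0$, the orthonormal functions of the weight $|\lambda|^{2\alpha}e^{-\lambda^2}$ are given in terms of Laguerre polynomials by
\[
\varphi_k(\lambda)=(-1)^j\Bigl(\frac{j!}{\Gamma(j+\beta+1)}\Bigr)^{1/2}
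\lambda^{\beta+1/2}e^{-\lambda^2/2}L_j^{(\beta)}(\lambda^2),
\]
where $\beta=\alpha-\frac12$ if $k=2j$, and $\beta=\alpha+\frac12$ if $k=2j+1$. Take $N=2j$, so that the scaling is $\lambda=\pi s/(2\sqrt j)$. The Mehler--Heine formula \cite[Theorem 8.1.3]{Szego} states that $j^{-\beta}L_j^{(\beta)}(y/j)\to y^{-\beta/2}J_\beta(2\sqrt y)$ locally uniformly. It gives
\begin{align*}
(-1)^jj^{1/4}\varphi_{2j}(\lambda)&\to\sqrt{\pi s/2}\,J_{\alpha-\frac12}(\pi s),\\
(-1)^{j-1}j^{1/4}\varphi_{2j-1}(\lambda)&\to\sqrt{\pi s/2}\,J_{\alpha+\frac12}(\pi s).
\end{align*}
By the Christoffel--Darboux formula, the kernel in the variable $\lambda$ is
\[
\sqrt j\;\frac{\varphi_{2j}(\lambda)\varphi_{2j-1}(\lambda')
-\varphi_{2j-1}(\lambda)\varphi_{2j}(\lambda')}{\lambda-\lambda'} .
\]
Multiplying by $d\lambda/ds$ and letting $j\to\infty$ gives (\ref{bessel}).
\end{proof}

\subsection{Bulk scaling limit and the sine kernel}

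\begin{corollary}
In case {\rm(B)},
\begin{equation}\label{sine}
K(s,t)=\frac{\sin\pi(s-t)}{\pi(s-t)} .
\end{equation}
\end{corollary}

\begin{proof}
The space $\cH$ is the same as in case (O) with $\alpha=0$, where (\ref{bessel}) reduces to (\ref{sine}).
\end{proof}

In \cite{KF} the bulk is reached by letting $s,t\to\infty$ in (\ref{bessel}) with $s-t$ fixed. The large-argument asymptotics of the Bessel functions give (\ref{sine}) in that limit as well.

\subsection{Soft-edge scaling limit and the multicritical kernels}\label{edge}

\begin{corollary}\label{edgecor}
In case {\rm(E)} the limit is a kernel $K^{(m)}$ that depends on $m$ only. It is the reproducing kernel of the space of entire functions $F\in L^2(\R)$ for which $|F(s)|\exp(\re s^\nu/\nu)$ grows at most polynomially, where $\nu=m+\frac32$. Its density $K^{(m)}(s,s)$ is positive for every real $s$. For $m=0$,
\begin{equation}\label{airy}
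K^{(0)}(s,t)=\frac{\Ai(s)\Ai'(t)-\Ai'(s)\Ai(t)}{s-t}.
\end{equation}
\end{corollary}

\begin{proof}
All but (\ref{airy}) is contained in the theorem. For (\ref{airy}), take the Gaussian example with $\alpha=0$. Then $\ell=2N^{2/3}$, so the scaling is $\lambda=\sqrt{2N}+s/(\sqrt2N^{1/6})$. It is classical that the Hermite kernel converges in this scaling to the right side of (\ref{airy}); see \cite[Section 3.7]{AGZ}.
\end{proof}

For general $m$, the kernel proposed in \cite[Section 3.3]{KF} is built from the solution $G$ of
\[
G''-\frac ms\,G'-s^{2m+1}G=0
\]
that decays at $+\infty$. With $H=s^{-m}G'$, the derivation there leads to the kernel and density
\begin{equation}\label{wrong}
\frac{G(s)H(t)-H(s)G(t)}{s-t},\qquad s^mH(s)^2-s^{m+1}G(s)^2 .
\end{equation}
For $m=0$ the kernel is (\ref{airy}). \emph{For $m\ge2$ it is not the limit.} Indeed, $G$ and $H$ solve the regular system $G'=s^mH$, $H'=s^{m+1}G$, so they are bounded near $0$. The density in (\ref{wrong}) therefore tends to zero as $s\to0$, whereas $K^{(m)}(0,0)>0$ by Corollary~\ref{edgecor}. In the kernel as printed in \cite{KF}, the factors $s^{-m}$ and $t^{-m}$ are interchanged. Since $G(0)\ne0$, that expression is unbounded as $s\to0$, so it is not the limit either.

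An expression for $K^{(m)}$ with $m\ge2$ in special functions is known, although we do not use it. Up to a rescaling of the variables, it is the kernel attached to the $m$th member of the Painlev\'e~I hierarchy, with all deformation parameters zero \cite{CV,CIK,DDL}.

\section{Concluding remarks}

For the one-interval ensembles (\ref{model}), the three scaling limits (O), (B) and (E) follow from one statement: the rescaled weighted polynomials converge to the space (\ref{H}). Cauchy's formula places their limits in that space. The dilation (\ref{dil}) and interpolation at the zeros of $Q$ show that the whole space is reached. The local behaviour of the potential enters only through the function $\gamma$, which is read off from Dyson's density, and the logarithmic singularity enters only through the weight $|t|^{2a}$. This explains the observation of \cite{KF} that these two data determine the local correlations.

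The argument neither uses nor justifies the asymptotic Schr\"odinger equation of \cite{KF}. Because it rests on compactness, it gives no rate of convergence. Error terms, supports with several intervals and double scaling limits are available from the Riemann--Hilbert method \cite{DKMVZ,KV,CV,DDL} and have not been treated here.

\end{document}
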